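# A SHORT CONVERGENCE PROOF FOR TRUST-REGION METHODS ON NONSMOOTH BLACK-BOX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

ABSTRACT: We give a short proof of the convergence theorem of Liuzzi, Lucidi, Rinaldi, and Vicente for derivative-free trust-region methods with max-linear models. Suppose that the objective is locally Lipschitz and bounded from below, and that the model Hessians satisfy $\|B_k\|\le M\Delta_k^{-q}$, where $\Delta_k$ is the trust-region radius and $q\in(0,1)$. If a subsequence of unsuccessful iterates converges, and the directions generated along it are asymptotically dense in the unit sphere, then its limit is Clarke stationary.

The proof reads both the length and the direction of the step from one first-order equation of the subproblem. It treats the basic and the advanced method together, needs no hypothesis on the alignment of the steps, and widens the range of $q$ for the advanced method from $(0,1/2)$ to $(0,1)$. An example shows that, for general symmetric $B_k$, the statement fails at $q=1$.

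KEYWORDS: Derivative-free optimization, trust-region methods, max-linear models, Clarke stationarity.

## 1. Introduction

We revisit the convergence analysis of the two trust-region methods that Liuzzi, Lucidi, Rinaldi, and Vicente [6] designed for nonsmooth functions known only through their values. The basic method minimizes a quadratic model whose linear term is a random unit vector $g_k$. The advanced method keeps earlier vectors as well and, in the spirit of bundle methods, replaces the linear term by a maximum of affine pieces. The main result is [6, Theorem 3.3], with [6, Theorem 2.3] as its counterpart for the basic method. For a locally Lipschitz objective bounded from below, and under a growth bound on the model Hessians, it gives Clarke stationarity at limits of unsuccessful iterates along which the $g_k$ are dense.

Most of the work in [6] goes into showing that the step $s_k$ lines up with $-g_k$, a behavior that is classical for a fixed convex quadratic and a shrinking radius [4]. Second-order conditions are first invoked to pass from the max-linear subproblem to an auxiliary quadratic one. The multiplier of the trust-region constraint is then expressed in terms of the step and estimated from both sides. Finally, the Sherman–Morrison–Woodbury formula represents the step through matrices that tend to the identity. This representation, Property 3.1 of [6], enters the main theorem as a hypothesis and is the subject of a separate proposition.

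The closest later work we know is that of Rinaldi, Vicente, and Zeffiro [7], who analyze a stochastic version of the basic method with non-unit linear terms and a more general Hessian bound. With a single linear term, alignment can also be derived by comparing the model values at $s_k$ and at $-\Delta_kg_k$, an argument that we recall from that paper. This avoids matrix inversion, but it remains an additional estimate, and it uses more than first-order optimality of the step. The advanced method is used as an inner solver by Fasiku and Tang [5], who quote its convergence theory from [6].

Our observation is that no separate alignment result is needed. Once only the newest piece of the model is active, the first-order condition of the subproblem reads

$$\mu_ks_k\;=\;-g_k-B_ks_k,\qquad \mu_k\ge0,$$

and the last term tends to zero. The Clarke derivative allows any positive step sizes tending to zero, so we take $1/\mu_k$ as the step size and $\mu_ks_k$ as the direction. The value of $\mu_k$ never has to be found. The same first-order condition, with $\mu_k=0$, bounds the length of interior steps from below, which drives the radius to zero. The auxiliary subproblem, the second-order conditions, the two-sided multiplier estimates, and the matrix inversion all disappear, and no comparison of model values takes their place.

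The other ingredients are known, and we prove them in full. That sufficient decrease forces the radius to zero is standard in derivative-free optimization [3, 6]. That the newest piece eventually dominates the model comes from the proof of [6, Theorem 3.3]. The passage from unsuccessful steps to the Clarke derivative follows the analysis of direct search [1, 8].

Section 2 states the methods and proves the theorem. Section 3 contains two examples, neither of which is needed for the proof, and Section 4 concludes. Vector norms are Euclidean and matrix norms are spectral.

Throughout, the problem is

$$\min_{x\in\mathbb R^n}\;f(x),\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ locally Lipschitz. A point $x^*$ is *Clarke stationary* for (1) if the generalized derivative [2]

$$f^\circ(x^*;d)\;=\;\limsup_{y\to x^*,\;t\downarrow0}\frac{f(y+td)-f(y)}{t}$$

is nonnegative for every $d$. By positive homogeneity it suffices to consider unit vectors $d$. As in the proofs of [6], density is meant asymptotically: $\{g_k\}_K$ is *dense in the unit sphere* if every unit vector is the limit of one of its subsequences. For $n\ge2$ this is the same as density of the set $\{g_k:k\in K\}$.

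## 2. Trust-region algorithms with smooth and nonsmooth random models

### 2.1. The models

The following construction is that of [6]. Fix $\gamma,\delta>0$. At iteration $k$ one has an iterate $x_k$, a radius $\Delta_k>0$, a symmetric matrix $B_k$, and unit vectors $g_i$, $i\in I_k$, where $k\in I_k\subseteq\{0,\dots,k\}$. One also has a finite nonempty sample set $Y_k$ with

$$\|y-x_k\|\;\le\;\gamma\Delta_k\qquad\text{for all }y\in Y_k.\tag{2}$$

Each vector is assigned the displacement

$$\bar\beta_k^i\;=\;\max_{y\in Y_k}\,\max\Big\{0,\;f(x_k)-f(y)+g_i^\top(y-x_k)+\delta\|y-x_k\|^2\Big\}.\tag{3}$$

All affine pieces but the newest are lowered by a further $\Delta_k^{1/2}$:

$$\ell_k^k(s)=g_k^\top s-\bar\beta_k^k,\qquad\quad \ell_k^i(s)=g_i^\top s-\bar\beta_k^i-\Delta_k^{1/2}\quad(i\ne k).\tag{4}$$

The trust-region subproblem is

$$\min_{\|s\|\le\Delta_k}\;m_k(s)\;=\;f(x_k)+\max_{i\in I_k}\ell_k^i(s)+\frac12s^\top B_ks.\tag{5}$$

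For $I_k=\{k\}$ this is, up to an additive constant, the quadratic subproblem of the basic method.

We call $s_k$ a *first-order point* of (5) if $\|s_k\|\le\Delta_k$ and there are multipliers $\mu_k\ge0$ and $\lambda_i\ge0$, $i\in I_k$, with $\sum_i\lambda_i=1$, such that the vector $\tilde g_k=\sum_i\lambda_ig_i$ satisfies

$$\mu_ks_k\;=\;-\tilde g_k-B_ks_k,\tag{6a}$$

$$\mu_k=0\quad\text{if }\ \|s_k\|<\Delta_k,\tag{6b}$$

$$\lambda_i=0\quad\text{if }\ \ell_k^i(s_k)<\max_{j\in I_k}\ell_k^j(s_k).\tag{6c}$$

These are the Karush–Kuhn–Tucker conditions for minimizing $\alpha+\frac12s^\top B_ks$ subject to $\ell_k^i(s)\le\alpha$, $i\in I_k$, and $\frac12\|s\|^2\le\frac12\Delta_k^2$. The constraints are convex and hold strictly at $(s,\alpha)=(0,1)$, so every minimizer of (5) is a first-order point.

### 2.2. The trust-region methods

The scheme below contains both algorithms of [6]. There the step is a minimizer of (5), whereas we allow any first-order point. Our constant $c$ stands for the product $\eta_1\theta$ of [6].

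---

**Algorithm** `DFO-TRNS` (basic and advanced versions)

**Data.** $x_0\in\mathbb R^n$; $\ \Delta_0,c,p,\gamma,\delta,\bar\epsilon>0$; $\ 0<\gamma_1<1\le\gamma_2$; $\ I_{-1}=\emptyset$.

**For** $k=0,1,\dots$

1. Choose a unit vector $g_k$, a symmetric matrix $B_k$, and a sample set $Y_k$ obeying (2). Put $I_k=\{k\}$ (basic) or $I_k=I_{k-1}\cup\{k\}$ (advanced).
2. Compute a first-order point $s_k$ of (5), with multipliers and the corresponding $\tilde g_k$.
3. If $\|\tilde g_k\|<\bar\epsilon\Delta_k^{1/2}$, reset $I_k=\{k\}$ and redo Step 2 once.
4. The iteration is *successful* if
$$f(x_k)-f(x_k+s_k)\;\ge\;c\|s_k\|^{1+p}.\tag{7}$$
In that case put $x_{k+1}=x_k+s_k$ and $\Delta_{k+1}=\gamma_2\Delta_k$. Otherwise put $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.

**End For**

---

When the $g_k$ are random, the results below apply to each realization. A reset yields $\tilde g_k=g_k$, so after Step 3 we always have

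$$\|\tilde g_k\|\;\ge\;\min\{1,\bar\epsilon\Delta_k^{1/2}\}.\tag{8}$$

From now on $I_k$, $s_k$, $\mu_k$, and $\tilde g_k$ denote the values after Step 3. By (6a) and (8) we have $s_k\ne0$, so (7) is equivalent to the ratio test of [6].

### 2.3. Convergence analysis

We impose one condition on the model Hessians. It is equivalent to Assumption 2.1 of [6], made there for the basic method. Assumption 3.1 of [6], made for the advanced method, is the special case $q<1/2$.

**Assumption 2.1.** *For some $M>0$ and $q\in(0,1)$, one has $\|B_k\|\le M\Delta_k^{-q}$ for all $k$.*

The first use of (6a) concerns the length of the step.

**Lemma 2.1.** *If $f$ is bounded from below and Assumption 2.1 holds, then $\Delta_k\to0$ in either version of Algorithm* `DFO-TRNS`.

*Proof:* If $\|s_k\|<\Delta_k$, then (6a) and (6b) give $\|\tilde g_k\|=\|B_ks_k\|\le M\Delta_k^{-q}\|s_k\|$. By (8), every step therefore satisfies

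$$\|s_k\|\;\ge\;\min\Big\{\Delta_k,\;\frac{\Delta_k^{q}}{M},\;\frac{\bar\epsilon\,\Delta_k^{q+1/2}}{M}\Big\}.\tag{9}$$

Fix $a>0$. By (7) and (9), each successful iteration with $\Delta_k\ge a$ lowers $f$ by at least a fixed positive amount. As $\{f(x_k)\}$ is nonincreasing and bounded from below, there are only finitely many such iterations. From some index on, then, a radius of at least $a$ is multiplied by $\gamma_1<1$, and a radius below $a$ is followed by one below $\gamma_2a$. So the radii eventually drop below $a$ and afterwards stay below $\gamma_2a$. Since $a$ is arbitrary, $\Delta_k\to0$. ∎

The second use of (6a) concerns the direction of the step, and it gives the main result.

**Theorem 2.2.** *Let $f$ be locally Lipschitz and bounded from below, and run either version of Algorithm* `DFO-TRNS` *under Assumption 2.1. Let $K$ be an infinite set of unsuccessful iterations such that $\{x_k\}_K$ converges to $x^*$ and $\{g_k\}_K$ is dense in the unit sphere. Then $x^*$ is Clarke stationary for* (1).

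*Proof:* Fix a unit vector $d$ and pass to an infinite subset of $K$ along which $g_k\to-d$. All limits are taken along this subset. Let $L$ be a Lipschitz constant of $f$ on a neighborhood of $x^*$. By Lemma 2.1, $\Delta_k\to0$ and hence $s_k\to0$.

For large $k$ that neighborhood contains $x_k$ and $Y_k$, so (2) and (3) give $\bar\beta_k^k\le(L+1)\gamma\Delta_k+\delta\gamma^2\Delta_k^2=O(\Delta_k)$. Since $\bar\beta_k^i\ge0$, we have for all $i\in I_k\setminus\{k\}$ and $\|s\|\le\Delta_k$

$$\ell_k^k(s)-\ell_k^i(s)\;\ge\;\Delta_k^{1/2}-2\Delta_k-\bar\beta_k^k.\tag{10}$$

The right-hand side does not depend on $i$ and is positive for large $k$. Then (6c) gives $\tilde g_k=g_k$.

Because $\|B_ks_k\|\le M\Delta_k^{1-q}\to0$, equation (6a) now shows that

$$d_k\;:=\;\mu_ks_k\;=\;-g_k-B_ks_k\;\longrightarrow\;d.\tag{11}$$

As $s_k\to0$, $d\ne0$, and $\mu_k\ge0$, this forces $\mu_k\to+\infty$. Thus, for large $k$, $s_k=t_kd_k$ with $t_k=1/\mu_k>0$ and $t_k\to0$. The Lipschitz bound and the failure of (7) give, for large $k$,

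$$
\begin{aligned}
\frac{f(x_k+t_kd)-f(x_k)}{t_k}&\;\ge\;\frac{f(x_k+s_k)-f(x_k)}{t_k}-L\|d_k-d\|\\
&\;\ge\;-c\,\|d_k\|\,\|s_k\|^p-L\|d_k-d\|.
\end{aligned}
$$

The last expression tends to zero, and therefore $f^\circ(x^*;d)\ge0$. ∎

**Remark 2.1.** Theorem 2.2 contains Theorems 2.3 and 3.3 of [6], since minimizers of (5) are first-order points. Those theorems also assume that $s_k=-\Delta_kD_k\tilde g_k/\|\tilde g_k\|$ for some matrices $D_k\to I$, which we have not used.

One might instead wish to postulate this representation for inexact feasible steps, giving up (6a) and (6b) but keeping (6c), on which the proof in [6] also relies. The argument above covers that reading too. In Lemma 2.1, replace (9) by the bound $\|s_k\|\ge\Delta_k/2$, valid for large $k$. In Theorem 2.2, once $\tilde g_k=g_k$, take $t_k=\Delta_k$ and $d_k=-D_kg_k$.

## 3. Two examples

The first example shows that Theorem 2.2, in which the $B_k$ are arbitrary symmetric matrices, does not extend to $q=1$, even if every subproblem is solved globally.

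**Example 3.1.** On $\mathbb R^2$, with coordinate vectors $e_1,e_2$, let $f(u,v)=|u-1|+|v|$. Take

$$x_0=0,\qquad \Delta_0\le\tfrac14,\qquad Y_k=\{x_k\},\qquad B_k=-\frac{4}{\Delta_k}\,e_2e_2^\top,$$

and let $\{g_k\}$ be any sequence dense in the unit circle. Suppose that $x_k=0$ and $\Delta_k\le1/4$. All displacements (3) vanish, so by (10) the newest piece attains the maximum throughout the trust region. There, with $s=(u,v)$,

$$m_k(s)-f(x_k)\;=\;g_k^\top s-\frac{2v^2}{\Delta_k}.$$

At one of the points $\pm\Delta_ke_2$ this value is at most $-2\Delta_k$. A global minimizer $s_k=(u,v)$ hence satisfies $-\Delta_k-2v^2/\Delta_k\le-2\Delta_k$, which gives $v^2\ge\Delta_k^2/2\ge u^2$. It follows that $f(s_k)-f(0)\ge|v|-|u|\ge0$, and the iteration is unsuccessful.

By induction, in either version of the algorithm, all iterations are unsuccessful and $x_k=0$ for all $k$. Yet $f^\circ(0;e_1)=-1$.

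The second example gives a reason other than brevity for working directly with (6). In [6, Section 3.2] it is argued that a minimizer of (5) also minimizes the auxiliary quadratic $\tilde g_k^\top s+\frac12s^\top B_ks$ over the trust region. This can fail when $B_k$ has a negative eigenvalue and several pieces are active.

**Example 3.2.** Take $n=1$, $\Delta_k=1$, $B_k=-1$, $Y_k=\{x_k\}$, and two pieces, with $g_k=1$ and $g_i=-1$. Then

$$m_k(s)-f(x_k)\;=\;\max\{s,\,-s-1\}-\tfrac12s^2 .$$

This function is concave on $[-1,-\frac12]$ and on $[-\frac12,1]$. Its values at $-1$, $-\frac12$, and $1$ are $-\frac12$, $-\frac58$, and $\frac12$, so its minimizer is $s_k=-\frac12$. Conditions (6a) and (6b) give $\tilde g_k=-\frac12$, and no reset occurs if $\bar\epsilon\le\frac12$. The auxiliary quadratic is $-\frac12s-\frac12s^2$, of which $s_k$ is the *maximizer*.

The convergence theorems of [6] are unaffected, since the proof in Section 2 does not use this reduction.

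## 4. Conclusions

The convergence theorems of [6] follow from the first-order conditions of the trust-region subproblem, used once for the length of the step and once for its direction. Scaling the step by its own multiplier removes the need for a separate alignment result. Under the same hypotheses on $f$ and on the density of the directions, the argument allows any first-order point as a step and any Hessian growth exponent $q\in(0,1)$, for both methods.

As in [6], density along the chosen subsequence of unsuccessful iterations is a hypothesis, and the result is asymptotic. Rates of convergence are not addressed here.
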